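# Blind Spots of Interpolated Stochastic Interventions with Three or More Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be concluded when the expected outcome stays constant as the costs and tilt of a stochastic intervention are swept, and we answer for the tilted source and target families of de Aguas (2025). Apart from its baseline, each sweep measures exactly the divergence of a vector field of treatment effects on the simplex of propensity scores. With two treatments, a flat sweep implies that no policy based on the propensity score changes the expected outcome. With $K\ge3$ treatments this fails for the source family. Every incremental intervention and every convexly penalized I-projection can have success probability exactly $1/K$, while another rule based on the propensity score always succeeds. For the target family we give a necessary and sufficient condition for the implication to hold. It always holds with $K-1$ linearly independent target policies and never with $K-3$. With three treatments, one target suffices exactly when it gives some arm at least half of its mass. Reporting both families suffices for every target if and only if $K\le3$. Two modifications restore the implication for all $K$, one of them without positivity.

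## Introduction

Causal questions are increasingly posed about a continuum of actions. A *hard intervention* gives one number per treatment arm. A family of *stochastic interventions* gives a response curve, whose shape is read as evidence on whether changing the assignment mechanism matters.

The leading example is the *incremental propensity score intervention* (IPI) of Kennedy (2019), who also proposed testing for an effect by checking whether a constant fits inside a uniform confidence band. IPIs have since been extended to conditional effects (McClean, Branson, and Kennedy 2022), continuous exposures (Schindl, Shen, and Kennedy 2024), exposure mixtures (Huang et al. 2026), and vectors of binary treatments (Agniel et al. 2026).

For categorical treatments, de Aguas (2025) introduced the *cost-penalized I-projection* (CPIP). Its two marginals define a *tilted source* family, which contains the IPIs, and a *tilted target* family. Both depend on treatment costs, a target policy, and a tilt parameter. The proposed use is to sweep these inputs in observational data before designing an experiment.

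### Motivation and Contribution

This literature shows how to identify and estimate the response curves. If treatment has no effect, the curves are flat. We study the converse, for which we know of no earlier result with several arms: **if a sweep is flat, can a policy that uses the same propensity scores still change the expected outcome?** Call a sweep *complete* when the answer is always no. For target policies with full support, we obtain the following classification.

| Family swept over all costs | Condition for completeness |
|---|---|
| Source, any set of targets | $K=2$ |
| Target, one target $\nu$ | $K=2$, or $K=3$ and $\max_a\nu_a\ge1/2$ |
| Target, targets spanning a space $L$ | $\dim L\ge K-1$, or $\dim L=K-2$ and $L$ contains no $\mathbf 1-p$ with $p$ a positive probability vector |
| Source and target, one target | Complete for every target if and only if $K\le3$ |

We also determine which continuous policies can be evaluated from a source sweep, and the sharp lower bound that the sweep places on the optimal value.

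Several ideas come from elsewhere. That analytic families of weights reveal every violation of a conditional moment restriction goes back to Bierens (1982) and Stinchcombe and White (1998). Our two-arm results and Theorem 6 are instances of that principle. That regularized choice probabilities are gradients is classical (McFadden 1981; Hofbauer and Sandholm 2002). Transforms that see only one Helmholtz component of a vector field are familiar in tomography (Sharafutdinov 1994). Theorem 3(c) adapts the duality for Beckmann's (1952) flow problem, and Lemma 3 is a counting argument of the kind in Gromov (1986, §2.3.8).

## Preliminaries

### Propensity-Based Policies

Let $A\in\{1,\dots,K\}$ be the exposure, $W$ the covariates, and $Y^a$ integrable potential outcomes. We assume consistency and conditional ignorability. Let $\Delta$ be the probability simplex in $\mathbb R^K$ and $\Delta^\circ$ its relative interior. We write $\mathbf 1$ for the vector of ones, $\circ$ for the entrywise product, and $\bar p=\mathbf 1-p$.

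Let $\lambda$ be the law of the propensity vector $\pi(W)\in\Delta$. Unless stated otherwise, we assume *positivity*, $\lambda(\Delta^\circ)=1$. The *effect profile* is
$$R_a(p)=\mathbb E[Y^a\mid\pi(W)=p].$$
A *policy* is a measurable map $q$ that gives a unit with propensity vector $p$ the treatment distribution $q(p)\in\Delta$. Its value is
$$\mu(q)=\int q(p)\cdot R(p)\,d\lambda(p).$$
The organic policy $q(p)=p$ has value $\mathbb E[Y]$.

Every pair $(\lambda,R)$ with $R$ integrable arises from a data-generating process (DGP), by taking $W\sim\lambda$ and $\pi(W)=W$. If $R$ is bounded, then $\frac12\mathbf 1+\epsilon R$ arises from a binary outcome for small $\epsilon>0$.

The null hypothesis of interest is
$$H_0:\quad\text{for $\lambda$-almost every $p$, } R_a(p)\text{ is the same for all $a$ with }p_a>0 .$$
It says that every policy supported on the organically possible arms has value $\mathbb E[Y]$. No family of propensity-based policies on those arms can detect anything under $H_0$, so detecting all its violations is the most one can ask.

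### Tilted Marginal Distributions

Fix a target $\nu\in\Delta^\circ$. The CPIP coupling is proportional to $p_{a'}\nu_{a''}e^{-\delta c(a',a'')}$. For destination costs $c(a',a'')=c_{a''}\mathbb I(a'\ne a'')$, put
$$\xi_a=\nu_a(1-e^{-\delta c_a}),\qquad \zeta=1-\mathbf 1\cdot\xi .$$
The two marginals are (de Aguas 2025, Remark 2)
$$\pi^\star(p)=\frac{(\zeta\mathbf 1+\xi)\circ p}{\zeta+\xi\cdot p},\qquad \nu^\star(p)=\frac{\nu-\xi\circ\bar p}{\zeta+\xi\cdot p}.\tag{1}$$

The *source sweep* and *target sweep* at $\nu$ are the functions $\mu^S=\mu(\pi^\star)$ and $\mu^T=\mu(\nu^\star)$ of $c\in(0,\infty)^K$ and $\delta>0$. A sweep is *flat* if it is constant.

A collection of sweeps is *complete* if $H_0$ holds in every DGP in which each of them is flat. A *blind spot* is a DGP that violates $H_0$ although every policy in the collection has value exactly $\mathbb E[Y]$.

## Identification from a Sweep

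Define two $\mathbb R^K$-valued measures on $\Delta$:
$$d\sigma^S=p\circ\{R-(p\cdot R)\mathbf 1\}\,d\lambda,\qquad d\sigma^T_\nu=\bar p\circ\{R-(\nu\cdot R)\mathbf 1\}\,d\lambda .$$
The divergence $\operatorname{div}\sigma$ of such a measure is the functional $f\mapsto-\int\nabla f\cdot d\sigma$ on $C^1(\mathbb R^K)$.

**Theorem 1.** *Let $\nu\in\Delta^\circ$. Then:*

*(a) Two DGPs have the same source sweep if and only if they share $\mathbb E[Y]$ and $\operatorname{div}\sigma^S$. This does not require positivity.*

*(b) They have the same target sweep if and only if they share $\sum_a\nu_a\mathbb E[Y^a]$ and $\operatorname{div}\sigma^T_\nu$.*

*(c) Either sweep is determined by its values on any nonempty open set of costs at one $\delta$. It is also determined by a single curve over an open interval of $\delta$, if $c_1,\dots,c_K$ are linearly independent over $\mathbb Q$.*

*In particular, a sweep is flat if and only if the corresponding divergence is zero.*

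The proof is in technical appendix A1.

An effect profile has $K-1$ contrasts at each $p$, whereas a divergence is a scalar. Effects that circulate along closed loops in the simplex therefore leave no trace. Because $\sigma^S$ does not involve $\nu$, varying the target adds nothing to the source sweep. It does add information to the target sweep.

## The Tilted Source Family

### Gradient Policies

Write $s(y)=e^y/\sum_ae^{y_a}$ for the softmax map. Call $q$ a *gradient policy* if $q(s(y))=\nabla\Phi(y)$ for some $\Phi\in C^1(\mathbb R^K)$.

Constant policies are gradient policies. So is each tilt $q\propto g\circ p$ with $g>0$, for which $\Phi(y)=\log\sum_ag_ae^{y_a}$. The tilts include the organic policy and every $\pi^\star$.

**Theorem 2.** *Let $q:\Delta^\circ\to\Delta$ be continuous. Then the following are equivalent:*

1. *$q$ is a gradient policy;*
2. *DGPs with the same source sweep have the same $\mu(q)$;*
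3. *$\mu(q)=\mathbb E[Y]$ whenever the source sweep is flat.*

*These conditions hold for the first marginal $\gamma_1$ of the joint law minimizing*
$$\mathbb D_{\rm KL}(\gamma\mid p\otimes\nu)+\rho\,\mathbb D_{\rm KL}(\gamma_1\mid p)+G(\gamma).\tag{2}$$
*Here $\rho\ge0$, $\nu\in\Delta$, and $G$ is any lower semicontinuous convex function with values in $(-\infty,\infty]$ that does not depend on $p$ and leaves (2) finite somewhere.*

The proof is in technical appendix A2.

Problem (2) covers arbitrary cost matrices, budget constraints, and the Kullback–Leibler marginal penalties of relaxed optimal transport. De Aguas (2025) leaves the comparison of CPIP with such variants open. Theorem 2 shows that their source marginals carry no information beyond the CPIP source sweep.

### The Size of the Blind Spot

Let $\operatorname{opt}(R)=\int\max_aR_a\,d\lambda$ be the value of the best policy.

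**Theorem 3.**

*(a) For $K=2$ the source sweep is complete, even without positivity.*

*(b) Let $K\ge3$ and $\varepsilon>0$. There is a DGP with a binary outcome and all propensities within $\varepsilon$ of $1/K$ in which every gradient policy has value $1/K$, while $\operatorname{opt}(R)=1$. For nonnegative outcomes, this factor $K$ between the optimum and the best gradient policy is the largest possible.*

*(c) Let $\lambda$ have a positive density on $\Delta^\circ$, and let $R'$ range over the integrable profiles that give the same source sweep as $R$ under $\lambda$. Then*
$$\inf_{R'}\operatorname{opt}(R')=\sup\{\mu(q):q\text{ is a gradient policy}\}.$$
*If $K\ge3$, then $\sup_{R'}\operatorname{opt}(R')=\infty$.*

The proof is in technical appendix A3.

Part (c) applies whether or not the sweep is flat. However large the attainable gain is, the source sweep and the propensity law can certify only the part that gradient policies attain.

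## The Tilted Target Family

The target family can detect effects that the source family misses. Whether it detects all of them depends on the targets only through their linear span.

**Theorem 4.** *Let $\mathcal V\subset\Delta^\circ$ be a nonempty set of targets with linear span $L$. Then the target sweeps at $\mathcal V$ are complete if and only if*

1. *$\dim L\ge K-1$, or*
2. *$\dim L=K-2$ and $\mathbf 1-p\notin L$ for every $p\in\Delta^\circ$.*

*Otherwise they have a blind spot with a binary outcome and propensities bounded away from zero.*

*In particular, a single target sweep is complete if and only if $K=2$, or $K=3$ and $\max_a\nu_a\ge1/2$.*

The proof is in technical appendix A4.

The threshold $1/2$ has a geometric explanation. An effect that is invisible at $\nu$ must circulate within the level sets of $\prod_a(1-p_a)^{\nu_a}$. For $K=3$ these are closed curves around the point $\mathbf 1-2\nu$. Some of them fit inside the simplex exactly when that point does, that is, when every $\nu_a<1/2$.

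### Reporting Both Families

The analyses in de Aguas (2025) show the source and target curves together. An effect must then make two different divergences vanish in order to escape notice.

**Theorem 5.** *Consider the source and target sweeps together, at one target $\nu\in\Delta^\circ$.*

*(a) If $K\le3$, they are complete for every $\nu$.*

*(b) If $K=4$ and $\nu$ is uniform, they have a blind spot.*

*(c) If $K\ge5$, they have a blind spot for every $\nu$. The same holds for any set of targets with $\dim L\le K-4$.*

The proof is in technical appendix A5.

## Complete Sweeps and Inference

Two modifications work for any number of arms. The first lets the cost depend on the arm of origin. The second uses *switch policies*
$$q^{ab}(p)=p+p_b\,\pi^\star_a(p)\,(e_a-e_b),\qquad a\ne b,$$
which move a unit organically assigned to $b$ into arm $a$ with probability $\pi^\star_a(p)$. The ratios of $q^{ab}$ to $p$ are bounded, so these policies are identified without positivity.

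**Theorem 6.** *Let $K\ge2$ and $\nu\in\Delta^\circ$. Then:*

*(a) The target sweep over all cost matrices with zero diagonal and positive off-diagonal entries is complete.*

*(b) The sweeps of the switch policies over destination costs are complete, even without positivity.*

The proof is in technical appendix A6.

These results determine when the test that rejects if no constant fits inside a uniform band is consistent. At a blind spot, a band with asymptotic coverage $1-\alpha$ gives asymptotic power at most $\alpha$. For a complete collection, take bands that shrink uniformly to the truth on parameter sets that determine the sweeps. The power then tends to one under every violation of $H_0$.

## Application Case

Blind spots occur in standard models. Let $W$ be Gaussian, the propensity score multinomial logistic with linear predictors, and the outcome regressions linear. For $a,b<K$, put
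$$Z_a=\log\frac{\pi_a(W)}{\pi_K(W)},\qquad \tau_a=\mathbb E[Y^a-Y^K\mid W],\qquad C_{ab}=\operatorname{cov}(\tau_a,Z_b).$$
For a tilt $q\propto g\circ p$, let $\phi(z)=\log(g_K+\sum_{a<K}g_ae^{z_a})$, so that $q_a=\partial_a\phi(Z)$. Gaussian integration by parts gives
$$\mu(q)=\mathbb E[Y^K]+\mathbb E[\tau]\cdot\mathbb E[\nabla\phi(Z)]+\sum_{a,b}C_{ab}\,\mathbb E[\partial_a\partial_b\phi(Z)].$$
The source sweep therefore depends on $C$ only through $C+C^\top$.

For example, take $W\sim N(0,I_2)$, $\pi(W)\propto(e^{W_1},e^{W_2},1)$, and conditional outcome means $(-W_2,W_1,0)$. Then $C$ is antisymmetric, so the source sweep is flat and every gradient policy has value $0$. The best policy has value
$$\mathbb E\max(-W_2,W_1,0)=\frac1{\sqrt{2\pi}}+\frac1{2\sqrt\pi}\approx0.68 .$$

The simulation design of de Aguas (2025) also belongs to this model. It has $C_{12}=-26.1$ and $C_{21}=32.625$, and its source curves depend on these two numbers only through their sum, $6.525$. Its first two targets fall on opposite sides of the threshold in Theorem 4. The target sweep has a blind spot at $\nu=(0.4,0.4,0.2)$ and is complete at $\nu=(0.5,0.3,0.2)$.

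## Conclusions

With two arms, a flat sweep rules out every effect that a propensity-based policy could exploit. With more arms the source family loses this property, and convex penalties do not restore it. The target family has the property under the exact condition of Theorem 4, and origin-dependent costs or switch policies give it in all cases.

The results concern population values, with costs and targets that do not depend on covariates. They give no finite-sample power guarantee. Exact blind spots also require a propensity law that is not purely discrete (appendix A1). We leave one case undecided: the two families reported together at a single non-uniform target when $K=4$.

## References

Agniel, D.; Rubinstein, M.; Han, L.; Yu, A.; Finnerty, M. T.; Horvitz-Lennon, M. V.; and Normand, S.-L. T. 2026. Vector incremental treatment effects. arXiv:2611.00417.

Beckmann, M. 1952. A continuous model of transportation. *Econometrica* 20: 643–660.

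Bierens, H. J. 1982. Consistent model specification tests. *Journal of Econometrics* 20: 105–134.

de Aguas, J. 2025. Interpolated stochastic interventions based on propensity scores, target policies and treatment-specific costs. arXiv:2511.11353.

Gromov, M. 1986. *Partial Differential Relations*. Springer.

Hofbauer, J.; and Sandholm, W. H. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70: 2265–2294.

Huang, Z.; Dong, K.; Lin, T.; and Antonelli, J. 2026. Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

Kennedy, E. H. 2019. Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114: 645–656.

McClean, A.; Branson, Z.; and Kennedy, E. H. 2022. Nonparametric estimation of conditional incremental effects. arXiv:2212.03578.

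McFadden, D. 1981. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Schindl, K.; Shen, S.; and Kennedy, E. H. 2024. Incremental effects for continuous exposures. arXiv:2409.11967.

Sharafutdinov, V. A. 1994. *Integral Geometry of Tensor Fields*. VSP.

Stinchcombe, M. B.; and White, H. 1998. Consistent specification testing with nuisance parameters present only under the alternative. *Econometric Theory* 14: 295–325.

# Technical Appendix

## A1 – Theorem 1: Sweeps measure divergences

As the costs vary, $\xi$ fills the open box $\prod_a(0,\nu_a)$. The denominator in (1) equals $1-\xi\cdot\bar p$. Let $\mathcal U$ be the open convex set of $\xi$ for which it is positive at every $p\in\Delta$. This set contains the closed box, because there $1-\xi\cdot\bar p\ge\nu\cdot p>0$.

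Locally in $\xi\in\mathcal U$, the denominator is bounded away from zero uniformly in $p$. Both sweeps are therefore real-analytic on $\mathcal U$, and are determined by their values on any nonempty open subset. This proves the first claim of (c).

**Parts (a) and (b).** For a vector measure $\sigma$, put
$$F_\sigma(\xi)=\int\frac{\xi\cdot d\sigma(p)}{\zeta+\xi\cdot p}=\int\nabla_p\log(\zeta+\xi\cdot p)\cdot d\sigma(p).$$
Take the inner product of $\pi^\star$ with $R-(p\cdot R)\mathbf 1$, and of $\nu^\star$ with $R-(\nu\cdot R)\mathbf 1$. Integrating gives
$$\mu^S=\mathbb E[Y]+F_{\sigma^S}(\xi),\qquad \mu^T=\sum_a\nu_a\mathbb E[Y^a]-F_{\sigma^T_\nu}(\xi).$$
Since $F_\sigma(0)=0$ and $F_\sigma$ is linear in $\sigma$, it suffices to show that $F_\sigma\equiv0$ if and only if $\operatorname{div}\sigma=0$.

The "if" direction follows from the gradient form of $F_\sigma$. For the converse, $u=\xi/\zeta$ is a local coordinate near $\xi=0$, and
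$$F_\sigma=\sum_{k\ge1}\frac{(-1)^{k-1}}k\int\nabla_p(u\cdot p)^k\cdot d\sigma .$$
If $F_\sigma\equiv0$, each term vanishes for every $u$, because the terms are homogeneous of different degrees. The powers $(u\cdot p)^k$ span the homogeneous polynomials of degree $k$. Polynomials are dense in $C^1([0,1]^K)$, so $\operatorname{div}\sigma=0$.

**A single curve.** Put $t_a=e^{-\delta c_a}$, so that $\xi=\nu\circ(\mathbf 1-t)$. Suppose that the difference of two sweeps vanishes on an open interval of $\delta$. By analyticity it vanishes for all $\delta>0$.

Since $\nu\in\mathcal U$, the difference has an absolutely convergent expansion $\sum_\alpha d_\alpha t^\alpha$ near $t=0$. Hence $\sum_\alpha d_\alpha e^{-\delta\,\alpha\cdot c}=0$ for large $\delta$. The exponents $\alpha\cdot c$ are distinct, and finitely many lie below any bound. If some $d_\alpha$ were nonzero, the nonzero term with the least exponent would dominate as $\delta\to\infty$. So all coefficients vanish, and the difference is zero on $\mathcal U$. ∎

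**Discrete propensity laws.** Suppose that $\operatorname{div}\sigma=0$. Test with $\epsilon f((p-p_0)/\epsilon)$ for $f\in C^1_c(\mathbb R^K)$ and let $\epsilon\to0$. This gives $\nabla f(0)\cdot\sigma(\{p_0\})=0$, so $\sigma$ has no atoms. For purely discrete $\lambda$, a flat sweep thus implies $H_0$.

The later proofs use logarithmic coordinates.

**Lemma 1.** *Let $\phi\in C^1(\mathbb R^K)$ have bounded gradient. There are $f_k,g_k\in C^1(\mathbb R^K)$, depending only on $\phi$, such that under positivity*
$$\int\nabla\phi(\log p)\cdot\{R-(p\cdot R)\mathbf 1\}\,d\lambda=\lim_k\int\nabla f_k\cdot d\sigma^S,$$
$$\int\nabla\phi(\log\bar p)\cdot\{R-(\nu\cdot R)\mathbf 1\}\,d\lambda=\lim_k\int\nabla g_k\cdot d\sigma^T_\nu .$$

*Proof.* Let $\phi_k(z)=\chi(z/k)\phi(z)$, where $\chi$ is smooth, compactly supported, and equal to one near zero. Since $\phi$ grows at most linearly, the gradients $\nabla\phi_k$ are uniformly bounded. They converge pointwise to $\nabla\phi$. Set $f_k(p)=\phi_k(\log p)$, extended by zero outside the positive orthant, and $g_k(p)=-f_k(\mathbf 1-p)$. The chain rule and dominated convergence give both identities. ∎

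## A2 – Theorem 2: Gradient policies

**1 ⇒ 2.** The gradient of $\Phi$ lies in $\Delta$, so it is bounded. With $\phi=\Phi$, the first integral in Lemma 1 equals $\mu(q)-\mathbb E[Y]$. It is determined by $\operatorname{div}\sigma^S$, and Theorem 1(a) applies.

**2 ⇒ 3.** A flat source sweep equals $\mathbb E[Y]$. Compare it with a DGP whose outcome is that constant.

**3 ⇒ 1.** Let $y:[0,1]\to\mathbb R^K$ be a closed piecewise $C^1$ curve. Take $W$ uniform on $[0,1]$, $\pi(W)=s(y(W))$ and $Y^a=y_a'(W)$. Any policy $\tilde q$ then has value $\oint\tilde q(s(y))\cdot dy$.

This integral is zero for gradient policies, so the source sweep is flat and $\mathbb E[Y]=0$. Condition 3 now says that the continuous field $y\mapsto q(s(y))$ has zero circulation on every closed curve. It is therefore a gradient.

**Problem (2).** At $p=s(y)$, the objective equals $(1+\rho)\{\tilde G(\gamma)-\gamma_1\cdot y\}$ plus a term free of $\gamma$, where
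$$(1+\rho)\tilde G(\gamma)=\sum_{a,b}\gamma_{ab}\log\frac{\gamma_{ab}}{\nu_b}+\rho\sum_a\gamma_{1,a}\log\gamma_{1,a}+G(\gamma).$$
The function $\tilde G$ is proper, lower semicontinuous, and strictly convex on its bounded domain. Its conjugate is thus finite, and the supremum defining it has a unique maximizer. The conjugate is then $C^1$, with that maximizer as its gradient (Rockafellar 1970, Theorems 23.5, 25.1 and 25.5). By the chain rule, $\Phi(y)=\max_\gamma\{\gamma_1\cdot y-\tilde G(\gamma)\}$ is $C^1$ and its gradient is the optimal $\gamma_1$. ∎

## A3 – Theorem 3: The source blind spot

**Part (a).** For $K=2$,
$$d\sigma^S=(1,-1)\,p_1p_2(R_1-R_2)\,d\lambda .$$
If its divergence vanishes, then $\int f'(p_1)\,p_1p_2(R_1-R_2)\,d\lambda=0$ for every $f\in C^1(\mathbb R)$. Since $f'$ is an arbitrary continuous function, $p_1p_2(R_1-R_2)=0$ almost everywhere. This is $H_0$.

**Part (b).** Let $W=(I,U)$, with $I$ uniform on $\{1,\dots,K\}$ and $U$ independent and uniform on $(0,1)$. For small $\eta>0$, set
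$$y(W)=\eta\,(e_1+\dots+e_{I-1}+Ue_I),\qquad \pi(W)=s(y(W)),\qquad Y^a=\mathbb I(a=I).$$
The propensities tend to $1/K$ uniformly as $\eta\to0$. The value of a gradient policy telescopes:
$$\mu(q)=\frac1K\sum_{i=1}^K\int_0^1\partial_i\Phi(y(i,u))\,du=\frac{\Phi(\eta\mathbf 1)-\Phi(0)}{K\eta}=\frac1K .$$
The last step uses $\mathbf 1\cdot\nabla\Phi=1$.

For $K\ge3$, the index $I$ is a function of $p=\pi(W)$. If $p$ has three distinct entries, $I$ is the position of the middle value. Otherwise $I=1$ when $p_1>p_2$, and $I=K$ when $p_1=p_2$. Assigning arm $I$ gives value $1$.

For nonnegative outcomes, $\operatorname{opt}(R)\le\sum_a\mathbb E[Y^a]\le K\max_a\mathbb E[Y^a]$. Constant policies are gradient policies, so the factor $K$ cannot be exceeded.

**Part (c).** Use the coordinates $z_a=\log(p_a/p_K)$ for $a<K$, in which $\lambda$ has a density $f>0$ on $\mathbb R^{K-1}$. Let $\mathcal B\subset L^1(\lambda)^K$ be the subspace of profiles under which every gradient policy has value zero. By Theorem 2, $R'$ has the same source sweep as $R$ if and only if $R'-R\in\mathcal B$.

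For $a<b<K$ and $\psi\in C_c^\infty(\mathbb R^{K-1})$,
$$B=(e_a\,\partial_b\psi-e_b\,\partial_a\psi)/f\in\mathcal B.\tag{3}$$
Indeed, with $\phi(z)=\Phi(z,0)$, integration by parts gives $\int(\partial_a\phi\,\partial_b\psi-\partial_b\phi\,\partial_a\psi)\,dz=0$.

If $K\ge3$ and $\psi\neq0$, then $B_K=0$ and $B_a>0$ on a set of positive measure, so $\operatorname{opt}(B)>0$. Hence
$$\operatorname{opt}(R+tB)\ge t\operatorname{opt}(B)-\operatorname{opt}(-R)\to\infty\quad\text{as }t\to\infty .$$

For the infimum, put $\kappa(R)=\inf_{B\in\mathcal B}\operatorname{opt}(R+B)$. We have $\kappa(R)\ge\mu(q)$ for each gradient policy $q$. Thus $\kappa$ is finite on $L^1(\lambda)^K$, and it is sublinear. By the Hahn–Banach theorem there is a linear functional $\ell\le\kappa$ with $\ell(R)=\kappa(R)$.

Since $\ell\le\operatorname{opt}$, this functional is continuous, so it is integration against a bounded vector function $\tilde q$. Testing $\ell\le\operatorname{opt}$ on $-\mathbb I_Ee_a$ and $\pm\mathbb I_E\mathbf 1$, for measurable sets $E$, shows that $\tilde q\in\Delta$ almost everywhere. Also $\ell\le\kappa\le0$ on the subspace $\mathcal B$, so $\ell$ vanishes there. By (3), $\partial_b\tilde q_a=\partial_a\tilde q_b$ as distributions for $a,b<K$.

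Mollify $\tilde q$ in $z$. The result $\tilde q^{\,\epsilon}$ is smooth and $\Delta$-valued. Its first $K-1$ components are curl-free, so they equal $\nabla\phi_\epsilon$ for some $\phi_\epsilon$. It is a gradient policy, with
$$\Phi(y)=y_K+\phi_\epsilon(y_1-y_K,\dots,y_{K-1}-y_K).$$
Finally $\tilde q^{\,\epsilon}\to\tilde q$ almost everywhere, so $\mu(\tilde q^{\,\epsilon})\to\ell(R)=\kappa(R)$ by dominated convergence. ∎

## A4 – Theorem 4: Completeness of target sweeps

**Lemma 2.** *Let $T$ be a continuous injection from $\Delta^\circ$ into a Euclidean space $E$. Let $0\ne n\in E$ and $\beta\in L^1(\lambda)$. If $\int\partial_n\psi(T(p))\,\beta\,d\lambda=0$ for all $\psi\in C^1_c(E)$, then $\beta=0$ almost everywhere.*

*Proof.* The function $t\mapsto\int\psi(T(p)+tn)\,\beta\,d\lambda$ has derivative zero and tends to zero as $t\to\infty$. It therefore vanishes at $t=0$. So the image of $\beta\lambda$ under $T$ is zero. Since $T$ is a Borel isomorphism onto its range, $\beta\lambda=0$. ∎

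**Lemma 3.** *Let $D$ be an $r\times k$ matrix of linear differential operators on $\mathbb R^d$, of order at most one and with polynomial coefficients. If $r<k$, then every open ball contains the support of a nonzero smooth solution of $DV=0$.*

*Proof.* Fix an integer $m$. By the Leibniz rule, for $|\alpha|\le m$ there are polynomials $a_{ji\alpha\beta}$ such that
$$D_{ji}\partial^\alpha g=\sum_{|\beta|\le m+1}\partial^\beta(a_{ji\alpha\beta}\,g)\quad\text{for all smooth }g .$$
Consider the homogeneous linear system $\sum_{i,\alpha}a_{ji\alpha\beta}\,w_{i\alpha}=0$, indexed by $(j,\beta)$, over the field of rational functions. It has $r\binom{m+1+d}{d}$ equations and $k\binom{m+d}{d}$ unknowns. For large $m$ there are more unknowns than equations. Clearing denominators gives a nonzero polynomial solution $w$.

For every smooth $\psi$, the functions $V_i=\sum_\alpha\partial^\alpha(w_{i\alpha}\psi)$ then satisfy $DV=0$. The operator $\psi\mapsto V$ has a nonzero polynomial among its top-order coefficients. It therefore does not annihilate all test functions on any ball. ∎

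Put $N=L^\perp$ and $x(p)=\log\bar p$. With $H(x)=\sum_ae^{x_a}$, the map $x(\cdot)$ is a bijection from $\Delta^\circ$ onto $\{x:x<0,\ H(x)=K-1\}$.

**Reduction.** Suppose that every target sweep at $\mathcal V$ is flat. Theorem 1 and Lemma 1 give
$$\int\nabla\phi(x(p))\cdot\{R-(\nu\cdot R)\mathbf 1\}\,d\lambda=0\tag{4}$$
for each $\nu\in\mathcal V$ and each $\phi\in C^1$ with bounded gradient.

Subtract (4) for two targets $\nu,\nu'$ and apply Lemma 2 with $n=\mathbf 1$. This shows that $\nu\cdot R=\nu'\cdot R$ almost everywhere. Choosing a basis of $L$ from $\mathcal V$, we get
$$\tilde R:=R-(\nu\cdot R)\mathbf 1\in N\quad\text{almost everywhere.}$$
Next test $\operatorname{div}\sigma^T_\nu=0$ with $g(p)(\mathbf 1\cdot p-1)$, whose gradient on $\Delta$ is $g\mathbf 1$. Since $g\in C^1$ is arbitrary,
$$\bar p\cdot\tilde R=0\quad\text{almost everywhere.}\tag{5}$$
The hypothesis $H_0$ is equivalent to $\tilde R=0$.

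**Sufficiency of condition 1.** If $N=\{0\}$, there is nothing to prove. If $N=\mathbb Rn$, write $\tilde R=\beta n$. Then (4) and Lemma 2 give $\beta=0$.

**Sufficiency of condition 2.** The relatively open convex set $\mathbf 1-\Delta^\circ$ misses the subspace $L$. It therefore lies in an open half-space whose boundary contains $L$ (Rockafellar 1970, Theorem 11.2). So there is $n\in N$ with $n\cdot\bar p>0$ for all $p\in\Delta^\circ$. Complete $n$ to an orthogonal basis $n,n'$ of $N$, and write $\tilde R=\beta n+\beta'n'$.

Let $P$ be the orthogonal projection onto $n^\perp$. We claim that $p\mapsto Px(p)$ is injective. Otherwise $x(p')=x(p)+t_0n$ for some $p,p'\in\Delta^\circ$ and $t_0>0$. The strictly convex function $t\mapsto H(x(p)+tn)$ then takes the same value at $0$ and $t_0$, so its derivative at $0$ is negative. That derivative is $n\cdot\bar p>0$, a contradiction.

Apply (4) to $\phi(x)=\psi(Px)$, with $\psi\in C^1_c(n^\perp)$. This gives $\int\partial_{n'}\psi(Px(p))\,\beta'\,d\lambda=0$, so $\beta'=0$ by Lemma 2. Then (5) reads $\beta\,(n\cdot\bar p)=0$, and $\beta=0$ as well.

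**Necessity.** It suffices to find $\lambda$ with compact support in $\Delta^\circ$, and a bounded nonzero $N$-valued profile $R$, such that $(\bar p\circ R)\lambda$ has zero divergence.

To see this, note that $\nu\cdot R=0$ for each $\nu\in\mathcal V$, so every target sweep is then identically zero. By (5), and (4) with $\phi(x)=\mathbf 1\cdot x$,
$$\mathbb E[Y]=\int p\cdot R\,d\lambda=\int\mathbf 1\cdot R\,d\lambda=0 .$$
Moreover $H_0$ fails, because $\mathbf 1\notin N$. Passing to $\frac12\mathbf 1+\epsilon R$ gives a binary outcome.

*Case $\dim N=2$, with $\mathbf 1-p^*\in L$ for some $p^*\in\Delta^\circ$.* Put $x^*=x(p^*)$. Since $\nabla H(x^*)=\mathbf 1-p^*$ is orthogonal to $N$, the restriction of $H$ to the plane $x^*+N$ has a nondegenerate minimum $K-1$ at $x^*$. For small $t>0$, its level set at height $(K-1)e^t$ is a smooth simple closed curve near $x^*$.

Translate this curve by $-t\mathbf 1$, and parametrize it regularly as $\tilde x(u)$, $u\in[0,1]$. Then $H(\tilde x)=K-1$, $\tilde x<0$ and $\tilde x'\in N$. So $p(u)=\mathbf 1-e^{\tilde x(u)}$ is a simple closed curve in $\Delta^\circ$.

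Let $\lambda$ be the law of $p(U)$ for uniform $U$, and set $R(p(u))=\tilde x'(u)$. Then $\bar p\circ R=-p'(u)$. The divergence vanishes because $\int_0^1\nabla f(p(u))\cdot p'(u)\,du=0$.

*Case $\dim N\ge3$.* Use $p_1,\dots,p_{K-1}$ as coordinates, and let $\lambda$ be uniform on a ball with closure in $\Delta^\circ$. For a smooth field $X$ compactly supported in the ball, integration by parts shows that $X\lambda$ has zero divergence whenever
$$\mathbf 1\cdot X=0,\qquad\sum_{a<K}\partial_aX_a=0.\tag{6}$$
For $X=\bar p\circ R$ with $R$ taking values in $N$, these are two equations in $\dim N\ge3$ unknown functions. Lemma 3 supplies a nonzero solution.

**One target.** Here $\dim L=1$, so condition 1 means $K=2$ and condition 2 requires $K=3$. In the latter case the entries of $\mathbf 1-p$ sum to $2$, so $\mathbf 1-p\in L$ means $p=\mathbf 1-2\nu$. This point lies in $\Delta^\circ$ if and only if $\max_a\nu_a<1/2$. ∎

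## A5 – Theorem 5: The two families together

**Part (a).** By Theorem 4 we may assume that $K=3$ and $p^*=\mathbf 1-2\nu\in\Delta^\circ$. Suppose that both sweeps are flat. Let
$$\Omega=\{p:\mathbf 1\cdot p=1,\ p_a<1\text{ for all }a\},\qquad\Omega'=\Omega\setminus\{p^*\}.$$
The open triangle $\Omega$ contains $\Delta^\circ$, and it also contains points outside $\Delta$.

*Step 1: an invariant support.* The cross product $v(p)=\nu\times\bar p$ is nonzero on $\Omega'$. By the reduction in A4, $\tilde R$ is orthogonal to $\nu$ and $\bar p$. Hence $\tilde R\lambda=v\,m$ on $\Omega'$ for a locally finite signed measure $m$.

Replacing $R$ by $\tilde R$ does not change $\sigma^S$. So on $\Omega'$ we have $\sigma^T_\nu=X^Tm$ and $\sigma^S=X^Sm$, where
$$X^T=\bar p\circ v,\qquad X^S=p\circ\{v-(p\cdot v)\mathbf 1\}.$$
Both fields are smooth and tangent to $\Omega$, and both measures have zero divergence. Near a point where one of the fields is nonzero, choose coordinates in which it is $\partial_1$. The divergence equation becomes $\partial_1m=0$. It follows that the support $\Sigma$ of $m$ in $\Omega'$ is invariant under the local flows of both fields.

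*Step 2: an outermost curve.* The function $\Lambda(p)=\sum_a\nu_a\log\bar p_a$ is strictly concave on $\Omega$. It is maximal at $p^*$ and tends to $-\infty$ at the boundary. Its level sets in $\Omega'$ are therefore smooth convex closed curves around $p^*$. Since $X^T\ne0$ and $X^T\cdot\nabla\Lambda=-\nu\cdot v=0$, these curves are the orbits of $X^T$. So $\Sigma$ is a union of level curves, each contained in $\Delta$.

Suppose that $\Sigma$ is nonempty. A level curve contained in $\Delta$ encloses only points of $\Delta$, so its level exceeds $\Lambda(p')$ for any fixed $p'\in\Omega\setminus\Delta$. The levels are thus bounded below. Since $\Sigma$ is closed in $\Omega'$, it contains a curve $\Gamma$ of lowest level. The field $X^S$ is tangent to $\Gamma$ everywhere, since otherwise its flow would carry a point of $\Sigma$ to a lower level.

*Step 3: the target must be uniform.* Fix an arm $a$, let $b,b'$ be the other two, and consider a point of $\Gamma$ where $p_a$ is largest. There $p_a>p_a^*>0$, and tangent vectors have zero $a$th entry.

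From $X^T_a=0$ we get $v_a=0$. From $X^S_a=0$ we then get $p\cdot v=0$. Together with $\bar p\cdot v=0$, this gives $\mathbf 1\cdot v=0$, so $v$ is a nonzero multiple of $e_b-e_{b'}$. Now $\nu\cdot v=0$ yields $\nu_b=\nu_{b'}$. Since $a$ was arbitrary, $\nu$ is uniform.

*Step 4: the uniform target.* In this case $\mathbf 1\cdot v=p\cdot v=0$ everywhere, and
$$X^S\cdot\nabla\Lambda=-\frac13\sum_a\frac{p_av_a}{\bar p_a}=-\frac13\sum_a\frac{v_a}{\bar p_a}=-\frac{\det[\mathbf 1,\ \bar p,\ \bar p\circ\bar p]}{9\,\bar p_1\bar p_2\bar p_3}.$$
This Vandermonde determinant is nonzero when the entries of $p$ are distinct. A closed curve around the center of the simplex has such a point, which contradicts tangency.

Therefore $m=0$, and $\sigma^T_\nu$ is concentrated at $p^*$. It has no atoms by A1, so $\tilde R=0$.

**Part (b).** Define a polynomial field $v$ on $\mathbb R^4$ by
$$w\cdot v(p)=\det[w,\ \mathbf 1,\ p,\ p\circ p]\quad\text{for all }w .$$
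It is orthogonal to $\mathbf 1$, $p$ and $p\circ p$, and it is nonzero when the entries of $p$ are distinct. The cofactor $v_a$ does not involve $p_a$. Hence
$$\sum_a\partial_av_a=0,\qquad\sum_a\partial_a(p_av_a)=\mathbf 1\cdot v=0 .$$

Let $R=\chi(|p|^2)\,v$, where $\chi\neq0$ is smooth with compact support in $(1/4,1/3)$. Both $v$ and $p\circ v$ are orthogonal to $\nabla|p|^2=2p$. So $R$ and $p\circ R$ have zero divergence in $\mathbb R^4$. They are tangent to every hyperplane $\mathbf 1\cdot p=\text{const}$, so their restrictions to $\mathbf 1\cdot p=1$ satisfy (6).

In that hyperplane, the ball $|p|^2<1/3$ lies in $\Delta^\circ$. Let $\lambda$ be uniform on a smaller concentric ball that contains the support of $R$. For uniform $\nu$ we have $\nu\cdot R=p\cdot R=0$, so
$$\sigma^S=(p\circ R)\lambda,\qquad\sigma^T_\nu=(R-p\circ R)\lambda .$$
Both have zero divergence, and both sweeps equal $\mathbb E[Y]=0$. Since $R$ is nonzero and orthogonal to $\mathbf 1$, the hypothesis $H_0$ fails.

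**Part (c).** Repeat the case $\dim N\ge3$ of A4, imposing (6) also on $X=p\circ\{R-(p\cdot R)\mathbf 1\}$. For this field, $\mathbf 1\cdot X=0$ holds automatically. There are now three equations in $\dim N\ge4$ unknown functions, and Lemma 3 gives a nonzero solution. ∎

## A6 – Theorem 6: Complete sweeps

We use the following fact. Let $m$ be a finite signed measure on $\Delta$ with $\int(h\cdot p)^{-1}dm=0$ for all $h$ in a nonempty open subset of $(0,\infty)^K$. Then $m=0$. Indeed, the integral is analytic in $h$, so it vanishes near $h=\mathbf 1$. Writing $h=\mathbf 1+u$ and expanding $(1+u\cdot p)^{-1}$ shows that every moment of $m$ is zero.

**Part (a).** For $K=2$, every such cost matrix is a destination cost, and Theorem 4 applies.

Let $K\ge3$ and put $M_{ab}=\nu_ae^{-\delta c(b,a)}$. Then $\nu^\star(p)=Mp/(h\cdot p)$, where $h=M^\top\mathbf 1$. The off-diagonal entries of $M$ range over an open box, so $h$ ranges over an open set.

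Take distinct arms $a,a',b$. Raising $M_{ab}$ and lowering $M_{a'b}$ by the same amount leaves $h$ unchanged. Flatness therefore gives
$$\int\frac{p_b(R_a-R_{a'})}{h\cdot p}\,d\lambda=0$$
for all these $h$. By the fact above and positivity, $R_a=R_{a'}$ almost everywhere.

**Part (b).** Put $h=\zeta\mathbf 1+\xi$. The map $\xi\mapsto h$ is affine, with invertible linear part $I-\mathbf 1\mathbf 1^\top$, so $h$ ranges over an open set. With $dm=p_ap_b(R_a-R_b)\,d\lambda$,
$$\mu(q^{ab})-\mathbb E[Y]=h_a\int\frac{dm}{h\cdot p}.$$
Suppose that this equals a constant $\kappa$. Subtract from $m$ a point mass of size $\kappa$ at $e_a$, and apply the fact above. It follows that $m$ equals that point mass. But $m(\{e_a\})=0$, because $p_b=0$ at $e_a$, so $m=0$.

Thus $p_ap_b(R_a-R_b)=0$ almost everywhere for every pair $a\ne b$, which is $H_0$. ∎
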